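# Gal's Theorem under Randomization: When Geometric Strategies Are Optimal for Sequencing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling, online bidding and linear search all call for a sequence of growing actions against an unknown threshold. For deterministic strategies, Gal's functional theorem shows at once that geometric sequences are optimal in such problems. For randomized strategies, optimality has been proved one problem and one objective at a time, and Zaakour et al. (2026) ask for a general theory. We develop one for problems in which the cost is an arbitrary monotone norm of the actions taken so far, and the objective is the expectation of a nondecreasing loss of the performance ratio. We determine exactly when randomly shifted geometric strategies are optimal for every such cost. On one ray, which covers bidding and contract scheduling, this holds if and only if an explicit function of two variables is quasiconvex. Every risk-averse objective passes this test, including the expected ratio and the acceleration ratio. On two rays it holds if and only if the loss is convex in the logarithm of the ratio. On three or more rays it holds for no loss. We derive tight ratios for warm-started and Monte Carlo contracts, and a sharp universal limit on the benefit of randomization.

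## 1 Introduction

Many systems must commit to effort before they know how much is needed or how much time is available. A scheduler reruns a contract algorithm with growing budgets until it is interrupted (Russell & Zilberstein, 1991). A bidder raises its bid until it meets a hidden threshold, and a searcher walks ever farther until it meets a target. The usual answer to these *sequencing* problems is to grow the actions geometrically (Chrobak & Kenyon-Mathieu, 2006).

For deterministic strategies this answer has a general justification. Gal's functional theorem says, roughly, that geometric sequences minimize the supremum of any shift-invariant family of scale-free unimodal functionals (Gal & Chazan, 1976; Gal, 1980). It reduces an optimization over all sequences to an optimization over one number.

Randomization improves the guarantees. Shifting a geometric sequence by a uniform random phase lowers the ratio from 9 to 4.591 on the line (Beck & Newman, 1970), and from 4 to $e$ in bidding (Chrobak et al., 2008). In contract scheduling, let $\ell(\tau)$ be the length of the longest contract completed by time $\tau$. The same device lowers the *acceleration ratio* $\sup_\tau \tau/\mathbb E[\ell(\tau)]$ from 4 to

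$$R^*=\min_{b>1}\frac{b^2\ln b}{(b-1)^2}\approx2.455 .$$

This bound is due to Angelopoulos (2015), and Zaakour et al. (2026) proved it tight.

Each of the matching lower bounds is tailored to one additive cost and one objective. Zaakour et al. (2026) close their paper by asking for a randomized counterpart of Gal's theory. The difficulty is that randomization replaces a supremum by an average, and averages do not preserve unimodality.

### 1.1 Contribution

We let the cost be any monotone, homogeneous and subadditive function of the actions so far, with possibly unbounded memory. The objective is the worst-case expectation of $\psi(\rho)$, where $\rho$ is the performance ratio and $\psi$ is a nondecreasing loss. Our main result (Theorem 2) is the following classification.

| Rays | Shifted geometric strategies are optimal for every cost if and only if | For $\psi(\rho)=\rho^\gamma/\gamma$ |
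|---|---|---|
| 1 | $(r,A)\mapsto\int_0^1\psi(Ar^{-\sigma})\,d\sigma$ is quasiconvex | $\gamma\ge-3$ |
| 2 | $t\mapsto\psi(e^t)$ is convex | $\gamma\ge0$ |
| 3 or more | never | never |

The constants $e$ and $R^*$ are the cases $\gamma=1$ and $\gamma=-1$ of the first row, for the additive cost. The constant 4.591 follows from the theorem behind the second row (Theorem 8). We also show that bidding and contract scheduling have the same value for every cost and every loss in the first row.

Section 5 gives applications. In particular, if a one-ray problem has deterministic ratio $D$, then its optimal expected ratio is $(1+o(1))D/\ln D$ and its optimal acceleration ratio is $(1+o(1))\ln D$, whatever the cost (Corollary 11). We also solve a natural scheduling problem whose cost depends on future actions, and find that geometric schedules are not optimal for it (Theorem 12).

The main technical step is a comparison theorem that removes memory (Theorem 7). A minimax argument bounds the cost from below by an expression that depends on the past through a single moving average. A rearrangement argument then compares any strategy with a mixture of geometric strategies for a two-term cost. No convexity of the loss is used, which allows us to treat objectives such as the acceleration ratio.

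### 1.2 Further Related Work

For the usual travel cost, shifted geometric strategies are optimal on any number of rays (Kao et al., 1996; 1998). Our third row shows that this depends on the particular cost. Guo et al. (2026) find the optimal expected ratio of randomized contract schedules with several problems and processors. They note that their one-processor value equals that of bidding, without proving an equivalence. Our results do not subsume these multi-ray and multiprocessor theorems. A deterministic reduction between bidding and scheduling appears in Angelopoulos & Kamali (2023), and Kraakman et al. (2026) study bidding under tail constraints.

Degryse et al. (2026) and Lee et al. (2026) represent randomized bidding strategies by functions. Zaakour et al. (2026) point out that the exchange arguments behind this representation do not extend to contract scheduling. Our proofs need no such representation.

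Like the earlier lower bounds, we use a log-uniform adversary. The use of rearrangement in Lemma 6 is familiar from stability theory (Willems & Brockett, 1968). The threshold $-3$ reflects a known concavity property of difference means (Losonczi & Páles, 1998).

## 2 A Classification of Randomized Sequencing Problems

**Definition 1.** A *gauge* is a map $C:[0,\infty)^{\mathbb N}\to[0,\infty]$ that is positively homogeneous, subadditive and nondecreasing in each coordinate, is finite on finitely supported sequences, and satisfies $C(z)=\sup_K C(z_0,\dots,z_K,0,\dots)$. Its *profile* is $c(r)=C(1,r,r^2,\dots)$ for $r\in[0,1]$. A *cost* is a gauge with $c(0)>0$ and with $c(r)<\infty$ for some $r>0$.

Examples include weighted sums, $\ell_p$ norms, and maxima of these. The profile is convex and nondecreasing.

A *strategy* on $n$ rays is a positive sequence $X=(x_k)_{k\in\mathbb Z}$ with $x_k\ge x_{k-n}$, tending to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$. Step $k$ extends ray $k\bmod n$ to depth $x_k$, and the total cost after this step is

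$$y_k=C(x_k,x_{k-1},\dots).$$

A target consists of a ray and a distance $T>0$. It is reached at the first step $k$ on its ray with $x_k\ge T$, and its *ratio* is $\rho=y_k/T\ge c(0)$. We write $\xi_k=\ln x_k$ and call $g_k=\xi_k-\xi_{k-1}$ the *gaps*.

A *loss* is a nonconstant, nondecreasing, locally Lipschitz function $\psi:(0,\infty)\to\mathbb R$. We set $\psi(\infty)=\sup\psi$ and $F(t)=\psi(e^t)$. The value of the problem is

$$V_n(C,\psi)=\inf_{\text{random }X}\ \sup_{\text{targets}}\ \mathbb E[\psi(\rho)].$$

For $n=1$ there is also an *interruption form*. Let $\ell(\tau)=\max\{x_k:y_k\le\tau\}$, with $\ell(\tau)=0$ if the set is empty. The ratio at time $\tau$ is $\tau/\ell(\tau)$, and we denote the resulting value by $V'_1(C,\psi)$. For $C(z)=\sum_jz_j$, the target form is online bidding and the interruption form is contract scheduling. The acceleration ratio corresponds to $\psi(\rho)=-1/\rho$.

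Call $X$ *periodic* if $x_{k+N}=e^Px_k$ for all $k$. Its *random shift* relabels the rays by a uniform rotation and scales $X$ by $e^{P\sigma}$, with $\sigma$ uniform in $[0,1]$. The loss of $X$ at distance $e^t$, averaged over the rays, is $P$-periodic in $t$. Hence the random shift has the same expected loss at every target, namely

$$\frac1{nP}\sum_{k=1}^N\int_0^{\xi_k-\xi_{k-n}}F\Big(\ln\frac{y_k}{x_k}+v\Big)\,dv. \tag{1}$$

Define, for $0<r<1$ and $A>0$,

$$J(r,A)=\int_0^1\psi(Ar^{-\sigma})\,d\sigma,\qquad \Gamma_n(C,\psi)=\inf_{0<r<1}J\big(r^n,c(r)\big).$$

By (1), $\Gamma_n$ is the best value of a randomly shifted geometric strategy $x_k=r^{-k}$. Thus $V_n\le\Gamma_n$.

**Theorem 2.** *Let $\psi$ be a loss.*

1. *$V_1(C,\psi)=\Gamma_1(C,\psi)$ for every cost $C$ if and only if $J$ is quasiconvex on $(0,1)\times(0,\infty)$. The same equivalence holds for $V_1'$.*
2. *$V_2(C,\psi)=\Gamma_2(C,\psi)$ for every cost $C$ if and only if $F$ is convex.*
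3. *For every $n\ge3$ there is a cost $C$ with $V_n(C,\psi)<\Gamma_n(C,\psi)$.*

All our counterexamples have finite memory. Their deterministic objectives $\psi(y_k/x_{k-n})$ are unimodal in Gal's sense, so unimodality alone cannot yield a randomized theorem.

Call $\psi$ *admissible* if $J$ is quasiconvex. Call it *risk-averse* if $E\mapsto\psi(1/E)$ is convex, that is, if we maximize a concave utility of the efficiency $1/\rho$. The next result is proved in Appendix A.

**Proposition 3.** *Every risk-averse loss is admissible. The loss $\rho^\gamma/\gamma$, read as $\ln\rho$ for $\gamma=0$, is admissible if and only if $\gamma\ge-3$.*

## 3 The One-Ray Setting

### 3.1 Targets and interruptions

The two forms are linked by an elementary identity. It applies with $Y(T)$ equal to the cost of reaching $T$.

**Lemma 4.** *Suppose that $Y(T)\le\tau\iff T\le\ell(\tau)$ for all $T,\tau>0$, and that $Y(T)\ge\alpha T$ with $\alpha>0$. Then for every $R>0$,*

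$$\frac{\tau}{\ell(\tau)}>R\iff\frac{Y(\tau/R)}{\tau/R}>R. \tag{2}$$

*If $\psi$ is bounded above, the integrals of $\psi(Y(e^t)/e^t)$ and $\psi(e^t/\ell(e^t))$ over $t\in[0,L]$ differ by at most $\int_\alpha^\infty|\ln R|\,d\psi(R)$.*

*Proof.* Equation (2) is the contrapositive of the hypothesis at $T=\tau/R$. Both ratios are at least $\alpha$, and $\psi(\rho)=\psi(\alpha)+\int_\alpha^\infty\mathbf 1\{\rho>R\}\,d\psi(R)$. By (2), the two indicators for a given $R$ are translates of each other by $\ln R$. ∎

By (2), a randomly shifted periodic strategy has the same ratio distribution in both forms. In particular, $V_1'\le\Gamma_1$.

### 3.2 Removing memory

The first lemma extends a bound on geometric sequences to all sequences.

**Lemma 5.** *Let the gauge $C$ depend only on $z_0,\dots,z_K$, where $K\ge1$. Suppose that $c(r)\ge\alpha+\beta r$ on $[0,1]$ with $\alpha,\beta\ge0$. Then there is a probability vector $(\nu_0,\dots,\nu_{K-1})$ such that every one-ray strategy satisfies*

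$$y_k\ge x_k\big(\alpha+\beta e^{-\bar g_k}\big),\qquad \bar g_k=\sum_i\nu_ig_{k-i}.$$

*Proof.* For $z\in(0,1]^K$ and a probability vector $w=(w_1,\dots,w_K)$, put

$$H(z,w)=C(1,z_1,\dots,z_K)-\alpha-\beta\prod_{j=1}^Kz_j^{w_j/j}.$$

The product is concave in $z$, because its exponents are nonnegative and sum to at most 1. It is convex in $w$. So $H$ is continuous, convex in $z$ and concave in $w$, and $w$ ranges over a compact convex set. The minimax theorem (Sion, 1958) gives $\max_w\inf_zH=\inf_z\max_wH$.

Given $z$, let $r=\min_jz_j^{1/j}$, and put all the mass of $w$ on a minimizing index. Then $z_j\ge r^j$ for all $j$, so $H(z,w)\ge c(r)-\alpha-\beta r\ge0$. Hence a single $w$ satisfies $H(z,w)\ge0$ for all $z$. Take $z_j=x_{k-j}/x_k$ and $\nu_i=\sum_{j>i}w_j/j$. ∎

In this bound the cost depends on the averaged gap, while the range of targets served by step $k$ depends on the actual gap. The second lemma shows that this mismatch never helps.

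**Lemma 6.** *Let $(h_k)$ be nonnegative and $N$-periodic, and let a bar denote convolution with a probability vector $\nu$. Put $a_k=\ln(\alpha+\beta e^{-\bar h_k})$, where $\alpha>0$ and $\beta\ge0$. For every continuous nondecreasing $F$,*

$$\sum_{k=1}^N\int_0^{h_k}F(a_k+v)\,dv\ \ge\ \sum_{k=1}^N\int_0^{\bar h_k}F(a_k+v)\,dv .$$

*Proof.* Let $\Psi$ be a primitive of $F$, so $\Psi$ is convex. Put $p_k=a_k+h_k$ and $f_k=a_k+\bar h_k$. We must show that $\sum\Psi(p_k)\ge\sum\Psi(f_k)$. Since $\bar p_k=f_k+(\bar a_k-a_k)$, Jensen's inequality and the tangent inequality give

$$\sum_k\Psi(p_k)\ge\sum_k\Psi(\bar p_k)\ge\sum_k\Psi(f_k)+\sum_i\nu_i\sum_kF(f_k)(a_{k-i}-a_k).$$

Now $f_k=\ln(\alpha e^{\bar h_k}+\beta)$ increases with $\bar h_k$, while $a_k$ does not. So the sequences $F(f_k)$ and $a_k$ are oppositely ordered. By the rearrangement inequality, every inner sum is nonnegative. ∎

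### 3.3 The comparison theorem

**Theorem 7.** *Let $\psi$ be any loss. Let $C$ be a cost with $c(r)\ge\alpha+\beta r$ on $[0,1]$, where $\alpha>0$ and $\beta\ge0$. For every $\lambda<\inf_rJ(r,\alpha+\beta r)$ there is a constant $B$ such that, in both forms, every deterministic strategy satisfies*

$$\int_0^L\psi\big(\rho(e^t)\big)\,dt\ge\lambda L-B\qquad\text{for all }L>0. \tag{3}$$

*Consequently, $V_1$ and $V_1'$ are at least $\inf_rJ(r,\alpha+\beta r)$.*

*Proof sketch.* Truncate the loss and the memory, and repeat the gaps of the window periodically. Lemmas 5 and 6 then bound the average loss from below by a weighted average of values $J(r,\alpha+\beta r)$. Appendix B.1 gives the full proof. ∎

Theorem 7 explains the condition in Theorem 2(1). If $J$ is quasiconvex, a line separates the set $\{J<\lambda\}$ from the epigraph of $c$ for each $\lambda<\Gamma_1$, and the comparison is tight. If $J$ is not quasiconvex, we build a cost for which mixing two gaps beats every constant gap. Appendices B.2 and B.3 prove the two directions.

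## 4 Two and More Rays

On two rays we allow the cost to depend on the target as well.

**Theorem 8.** *Let $n=2$ and let $F$ be convex. Suppose that reaching $T$ at step $k$ costs $\widehat C(T,x_k,x_{k-1},\dots)$, where $\widehat C$ is a gauge with $\widehat C(1,1,0,\dots)>0$ and $\widehat C(0,1,1,0,\dots)>0$. Then the value is $\inf_{g>0}I(g)$, where*

$$I(g)=\int_0^1\psi\Big(\widehat C\big(1,e^{2\sigma g},e^{(2\sigma-1)g},e^{(2\sigma-2)g},\dots\big)\Big)\,d\sigma$$

*is the loss of the random shift of $x_k=e^{gk}$.*

*Proof sketch.* A log-uniform target falls into a step with probability proportional to the logarithmic length of that step. As in the inspection paradox, earlier steps are on average no longer. Earlier actions are therefore at least as large, in geometric mean, as in a suitable geometric strategy. Jensen's inequality finishes the argument. Appendix C.1 gives the full proof. ∎

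Costs that ignore $T$ give sufficiency in Theorem 2(2). The cost $T+2\sum_{j\ge1}x_{k-j}$ with $\psi(\rho)=\rho$ gives $1+\min_b(b+1)/\ln b\approx4.591$.

If $F$ is not convex, it can pay to favor a random side (Appendix C.2). On $n\ge3$ rays, gaps that oscillate with period $n-1$ can help under any loss (Appendix C.3).

## 5 Applications

The proofs for this section are in Appendix D.

**Corollary 9.** *For every cost on one ray and every nonzero $\gamma\ge-3$, the optimal worst-case value of $(\mathbb E[\rho^\gamma])^{1/\gamma}$ is, in both forms,*

$$\inf_{b>1}\ c(1/b)\left(\frac{b^\gamma-1}{\gamma\ln b}\right)^{1/\gamma}.$$

For example, suppose that contracts are *warm-started*, so that reaching quality $x_k$ takes time $x_k-\theta x_{k-1}$ for a fixed $\theta\in[0,1)$. Then $c(1/b)=(b-\theta)/(b-1)$. The optimal expected ratio is $\min_b(b-\theta)/\ln b$, and the optimal acceleration ratio is $\min_b b(b-\theta)\ln b/(b-1)^2$.

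Next, consider the *Monte Carlo* model of Angelopoulos (2015). One processor serves $m$ problems according to a schedule fixed in advance, and each contract succeeds independently with probability $p$. Let $\ell_i(\tau)$ be the length of the longest successful contract completed for problem $i$. That paper places the deterministic optimum between $m/p$ and $e(m+1)/p$.

**Corollary 10.** *Among randomized schedules with nondecreasing contract lengths and any assignment of contracts to problems, the optimal value of $\sup_{i,\tau}\tau/\mathbb E[\ell_i(\tau)]$ is*

$$\frac mp\,\inf_{b>1}\frac{b^m-1+p}{b^m-1}\cdot\frac{b\ln b}{b-1}.$$

The classification also bounds the benefit of randomization across all one-ray problems.

**Corollary 11.** *Normalize a one-ray cost so that $c(0)=1$, and suppose that $D=\inf_{0<r<1}c(r)/r>1$. Then $D$ is the optimal deterministic ratio. Every admissible loss satisfies*

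$$V_1=V_1'\ge\int_0^1\psi(D^\sigma)\,d\sigma,$$

*with equality for $C(z)=\max\{z_0,Dz_1\}$. In particular, the optimal expected ratio is at least $(D-1)/\ln D$, and the optimal acceleration ratio is at least $D\ln D/(D-1)$. As $D\to\infty$, these two bounds are tight up to a factor $1+o(1)$, uniformly over all costs.*

Finally, our model lets $y_k$ depend only on the steps up to $k$. Gal's theorem needs no such restriction, but the randomized theorem does. Suppose that one processor interleaves the schedules of $m$ problems arbitrarily, that contracts always succeed, and that all $m$ answers are needed at the interruption. In a round robin, quality $x_k$ becomes available only after $x_{k+m-1}$ has been paid for. A geometric round robin is optimal among deterministic schedules (Zilberstein et al., 2003).

**Theorem 12.** *The optimal value of $\sup_\tau\tau/\mathbb E[\min_i\ell_i(\tau)]$ is $mR^*$. For $m\ge2$, the best randomly shifted geometric round robin is strictly worse.*

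## 6 Conclusion

We determined when randomly shifted geometric strategies are optimal for all monotone costs. On one and two rays, the resulting theorems reduce a large family of randomized problems to a one-variable minimization. On three or more rays, no theorem of this generality exists.

Our results concern the agnostic setting. With predictions, they identify the smallest feasible robustness for each cost, but not the consistency–robustness tradeoff. It also remains open to describe the costs for which geometric strategies are optimal on three or more rays.

## References

S. Angelopoulos. Further connections between contract-scheduling and ray-searching problems. *IJCAI*, 2015.

S. Angelopoulos and S. Kamali. Contract scheduling with predictions. *J. Artif. Intell. Res.*, 77, 2023.

A. Beck and D. J. Newman. Yet more on the linear search problem. *Israel J. Math.*, 8, 1970.

M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

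M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

M. Degryse, I. Zaakour, C. Dürr, and S. Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.

S. Gal. *Search Games*. Academic Press, 1980.

S. Gal and D. Chazan. On the optimality of the exponential functions for some minimax problems. *SIAM J. Appl. Math.*, 30, 1976.

Guo et al. Are exponential schedules best on average? arXiv:2605.09781, 2026.

M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Inf. Comput.*, 131, 1996.

M.-Y. Kao, Y. Ma, M. Sipser, and Y. Yin. Optimal constructions of hybrid algorithms. *J. Algorithms*, 29, 1998.

R. Kraakman, B. Krekelberg, A. H.-H. Liu, and F.-H. Liu. A primal-dual approach to randomized online bidding with tail constraints. arXiv:2610.05580, 2026.

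C. Lee, D. Lee, J. Lee, Y. Shin, and C. Yun. Optimal learning-augmented algorithm for online bidding. arXiv:2605.07349, 2026.

L. Losonczi and Zs. Páles. Minkowski's inequality for two variable difference means. *Proc. Amer. Math. Soc.*, 126, 1998.

D. S. Mitrinović. *Analytic Inequalities*. Springer, 1970.

S. J. Russell and S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control*, 13, 1968.

I. Zaakour, M. Degryse, C. Dürr, V. Perchet, and S. Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.

S. Zilberstein, F. Charpillet, and P. Chassaing. Optimal sequencing of contract algorithms. *Ann. Math. Artif. Intell.*, 39, 2003.

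## A Supplementary Material for Section 2

*Proof of Proposition 3.* Put $v=1/A$ and $w=r/A$, so that $J=\int_0^1\psi\big(1/(v^{1-\sigma}w^\sigma)\big)d\sigma$. If $\psi$ is risk-averse, the integrand is a convex nonincreasing function of a concave function of $(v,w)$. So $J$ is convex in $(v,w)$. The projective map $(r,A)\mapsto(v,w)$ sends segments to segments, and hence $J$ is quasiconvex in $(r,A)$. This covers the powers with $\gamma\ge-1$.

Let $\gamma=-q<0$. The nontrivial sublevel sets of $J$ are the regions below the positive multiples of $\mu(r)=(\int_0^1r^{q\sigma}d\sigma)^{1/q}$. So admissibility is equivalent to concavity of $\mu$.

Put $z=-\frac q2\ln r>0$ and $\Lambda(z)=\coth z-1/z$. Then $\ln\mu=\frac12\ln r+\frac1q\ln\frac{\sinh z}{z}$. Using $\Lambda'=1-\Lambda^2-2\Lambda/z$, we obtain

$$4r^2\mu''/\mu=q\Lambda'-1+\Lambda^2=(q-1)\Lambda'-2\Lambda/z.$$

As $z\to0$ this tends to $(q-3)/3$, so concavity fails for $q>3$.

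We have $\Lambda(0^+)=0$ and $\Lambda'>0$. Moreover, $\Lambda''<0$ is exactly Lazarević's inequality $\cosh z<(\sinh z/z)^3$ (Mitrinović, 1970). Thus $0<\Lambda'\le\Lambda/z$, and $\mu$ is concave for $q\le3$. ∎

## B Supplementary Material for Section 3

We use the following compactness fact. If continuous functions on a compact set increase pointwise to a limit that everywhere exceeds $\lambda$, then one of them everywhere exceeds $\lambda$.

### B.1 Proof of Theorem 7

**Truncation.** For integers $M\ge2$, let $\psi_M(\rho)=\psi(\min\{\rho,M\})$ and $\theta_M=1-1/M$, and put

$$j_M(r)=\int_0^1\psi_M\big(\theta_M(\alpha+\beta r)r^{-\sigma}\big)\,d\sigma .$$

Since $\alpha>0$, this extends continuously to $[0,1]$ with $j_M(0)=\psi(M)$. As $M\to\infty$, it increases to $J(r,\alpha+\beta r)$ on $(0,1)$, and to the limits of that function at the endpoints. So $j_M>\lambda$ on $[0,1]$ for some $M$.

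Let $C_K$ be obtained from $C$ by setting the coordinates after $z_K$ to zero. Its profile $c_K$ is continuous, since $|C_K(z)-C_K(z')|\le C_K(|z-z'|)$. Also $c_K\uparrow c>\theta_M(\alpha+\beta r)$. So $c_K\ge\theta_M(\alpha+\beta r)$ on $[0,1]$ for some $K\ge1$.

Replace $(\psi,C,\alpha,\beta)$ by $(\psi_M,C_K,\theta_M\alpha,\theta_M\beta)$. This can only lower the losses in either form. Now $C$ has memory $K$, the loss is eventually constant, and $J(r,\alpha+\beta r)\ge\lambda$ for all $r$. By Lemma 4, it suffices to prove (3) in the target form.

**The window.** Index the strategy so that $\xi_0\le0<\xi_1$ and $\xi_{N-1}<L\le\xi_N$. Put $t_0=0$, $t_N=L$, and $t_k=\xi_k$ for $0<k<N$. Extend $h_k=t_k-t_{k-1}$ with period $N$. Take $\nu$ from Lemma 5, and define $a_k$ as in Lemma 6.

With $S_k=\int_0^{h_k}F(a_k+v)\,dv$ and $r_k=e^{-\bar h_k}$, Lemma 6 gives

$$\sum_{k=1}^NS_k\ge\sum_{k:\,\bar h_k>0}\bar h_k\,J(r_k,\alpha+\beta r_k)\ge\lambda L.$$

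Let $S_k'$ be the integral of the actual loss over $(t_{k-1},t_k]$. For $K<k<N$ we have $h_k=g_k$ and $\bar h_k=\bar g_k$, so Lemma 5 gives $S'_k\ge S_k$.

For each of the other at most $K+1$ indices, the ratio at $e^t$ is at least $\alpha e^{t_k-t}$. Hence

$$S_k'\ge h_k\psi(\infty)-B_0\ge S_k-B_0,\qquad B_0=\int_0^\infty\big(\psi(\infty)-\psi(\alpha e^v)\big)\,dv<\infty.$$

Summing proves (3). For a random strategy, take expectations in (3), divide by $L$ and let $L\to\infty$. Tonelli's theorem applies because the losses are bounded below. ∎

### B.2 Sufficiency in Theorem 2(1)

Let $J$ be quasiconvex and let $\lambda<\Gamma_1$. If $\psi\ge\lambda$ everywhere, then (3) is trivial.

Otherwise, $\{J<\lambda\}$ is an open convex set that projects onto $(0,1)$. It is disjoint from the convex set $\{(r,A):0\le r\le1,\ A\ge c(r)\}$, which contains points with $0<r<1$. So a nonvertical line $A=\alpha+\beta r$ separates the two sets. Thus $c(r)\ge\alpha+\beta r$ on $[0,1]$, and on $(0,1)$ we have $\alpha+\beta r>0$ and $J(r,\alpha+\beta r)\ge\lambda$.

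If $\beta<0$, replace it by $0$. These properties persist because $c(r)\ge c(0)\ge\alpha$. Clearly $\alpha\ge0$. If $\alpha=0$, then

$$J(r,\beta r)=\int_0^1\psi(\beta r^{1-\sigma})\,d\sigma\longrightarrow\inf\psi<\lambda\qquad(r\to0),$$

a contradiction. So Theorem 7 applies. Since $\lambda<\Gamma_1$ was arbitrary, (3) holds for every $\lambda<\Gamma_1$, and $V_1=V_1'=\Gamma_1$. ∎

### B.3 Necessity in Theorem 2(1)

Suppose that $J$ is larger at an interior point of some segment than at both of its ends. The segment is not vertical, because $J$ is monotone in $A$. Write it as $A=\alpha+\beta r$.

Along the segment, $Ar^{-\sigma}=(\alpha/r+\beta)r^{1-\sigma}$ is nonincreasing in $r$ if $\beta\le0$, and nondecreasing if $\alpha\le0$. Hence $\alpha,\beta>0$. With $j(r)=J(r,\alpha+\beta r)$, there are $r_-<r_0<r_+$ and $\lambda$ such that

$$\max\{j(r_-),j(r_+)\}<\lambda<j(r_0).$$

Let $s$ be the largest point of $[r_-,r_0]$ with $j(s)=\lambda$. Fix $r_1\in(s,r_0)$, and define

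$$C(z)=\max\{\alpha z_0+\beta z_1,\ (\alpha+\beta s)z_0\}+r_1^{-K}z_K.$$

For large $K$, every geometric strategy has loss at least $\lambda$:

- If $r\le s$, then $J(r,c(r))\ge j(s)=\lambda$.
- If $s\le r\le r_0$, then $J(r,c(r))\ge j(r)\ge\lambda$.
- If $r\ge r_0$, then $J(r,c(r))\ge\psi((r_0/r_1)^K)\ge\lambda$, since $\psi(\infty)\ge j(r_0)>\lambda$.

Choose $N\ge2$ with $\bar r=(s^{N-1}r_+)^{1/N}<r_1$. Consider the periodic strategy whose quotients $x_{k-1}/x_k$ equal $s$ at $N-1$ steps of each period and $r_+$ at the remaining step. When $N$ divides $K$,

$$y_k/x_k=\alpha+\beta x_{k-1}/x_k+(\bar r/r_1)^K.$$

As $K\to\infty$ along multiples of $N$, its loss (1) tends to an average of $j(s)=\lambda$ and $j(r_+)<\lambda$ with positive weights. So $V_1,V_1'<\lambda\le\Gamma_1$ for a suitable $K$. ∎

## C Supplementary Material for Section 4

### C.1 Proof of Theorem 8

The random shift attains $I(g)$ by the argument for (1). For the lower bound, fix $\lambda<\inf_{g>0}I(g)$ and put $\kappa=\widehat C(1,1,0,\dots)$. Every ratio is at least $\kappa$.

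**Truncation.** For $K\ge2$, let $F_K$ agree with $F$ on $(-\infty,K]$ and continue along the right tangent at $K$. It is convex, nondecreasing and Lipschitz. Let $\widehat C_K$ be $(1-1/K)\widehat C$ with the entries $x_{k-j}$, $j>K$, set to zero.

The corresponding functions $I_K$ are continuous on $[0,\infty)$ and increase to $I$. We have $I(0)>\lambda$, because $I(g)\le\psi(e^{2g}\widehat C(1,1,1,\dots))$. For large $K$, the function $F_K$ is unbounded. The range $\sigma>1/2$ and the condition $\widehat C(0,1,1,0,\dots)>0$ then give $I_K(g)\to\infty$ as $g\to\infty$.

So the sets $\{I_K\le\lambda\}$ are eventually compact and decrease to the empty set. Fix $K$ with $I_K>\lambda$ everywhere. After adding a constant to the loss and to $\lambda$, we may assume that $F_K\ge0$ on $[\ln(\kappa/2),\infty)$.

**Clipping.** Choose $G>0$ with $e^{-G}\widehat C(0,1,\dots,1,0,\dots)\le\kappa/K$, where there are $K+1$ ones. Given a deterministic strategy and $L\ge1$, clip every $\xi_k$ to $[-G,L]$. Targets $e^t$ with $-G<t\le L$ are reached at the same steps as before.

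For $t>0$, the clipped $\widehat C_K$-cost is at most $(1-1/K)(1+1/K)$ times the original cost, by subadditivity. Let $f(t)\ge0$ be the loss of the clipped sequence under $F_K$ and $\widehat C_K$, averaged over the two rays. It suffices to bound $\int_0^Lf$ from below. From now on, $\xi_k$ and $g_k$ refer to the clipped sequence.

**A random target.** Put $u_k=g_k+g_{k-1}\ge0$. Only finitely many gaps are nonzero. Choose a uniform ray and a uniform $t\in(-G,L]$. The target is reached at step $k$ with probability proportional to $u_k$. Moreover, $t=\xi_k-\sigma u_k$, with $\sigma$ uniform in $[0,1]$ and independent of $k$.

Let $g=\sum u_k^2/(2\sum u_k)$, so that $\mathbb E[u_k]=2g$. Cauchy–Schwarz gives $\mathbb E[u_{k-i}]\le2g$ for all $i$. Also,

$$\sum_ku_k(g_k-g_{k-1})=\sum_k(g_k^2-g_{k-1}^2)=0,$$

so $\mathbb E[g_k]=g$.

The difference $\xi_k-\xi_{k-j}$ is a sum of $\lfloor j/2\rfloor$ terms $u_{k-i}$, plus $g_k$ if $j$ is odd. Therefore

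$$\mathbb E[\xi_{k-j}-t\mid\sigma]\ge(2\sigma-j)g\qquad(j\ge0).$$

The function $\ln\widehat C_K$ is convex in the logarithms of its arguments. Indeed, if $a$ and $b$ have gauge 1, then $a^\theta b^{1-\theta}\le\theta a+(1-\theta)b$ has gauge at most 1. So the loss is a convex nondecreasing function of $(\xi_{k-j}-t)_{0\le j\le K}$. Jensen's inequality, applied conditionally on $\sigma$, yields

$$\int_{-G}^Lf\ge(L+G)I_K(g)\ge(L+G)\lambda .$$

**The boundary.** On each ray the cost is nondecreasing in the target. Hence $f(t)\le f(t')+M(t'-t)$ for $t<t'$, where $M$ is the Lipschitz constant of $F_K$. Averaging over $t'\in(0,\sqrt L]$ gives

$$\int_{-G}^0f\le\frac G{\sqrt L}\int_0^Lf+MG(G+\sqrt L).$$

Thus $\frac1L\int_0^Lf\ge\lambda-o(1)$ as $L\to\infty$, uniformly over strategies. Taking expectations completes the proof. ∎

### C.2 Necessity in Theorem 2(2)

If the continuous function $F$ is not convex, it is not midpoint convex. So there are $s$ and $d>0$ such that $h(v)=\frac12(F(s+v)+F(s-v))$ satisfies $h(d)<h(0)$. After decreasing $d$ if necessary, $d$ minimizes $h$ on $[0,d]$. Define

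$$C(z)=e^s\max\{z_1,\ e^{-d}z_0\}.$$

For the geometric strategy with gap $g$, the variable $\ln\rho$ is uniform on $s-\min\{g,d\}+[0,2g]$. Its loss is nondecreasing in $g$ for $g\ge d$, and equals $\frac1g\int_0^gh$ for $g\le d$. This average extends continuously to $g=0$ and exceeds $h(d)$ on all of $[0,d]$. Hence $\Gamma_2>h(d)$.

Now alternate the gaps $d+\varepsilon$ and $-d+\varepsilon$. This is a periodic strategy, since $x_k=e^{2\varepsilon}x_{k-2}$. As $\varepsilon\to0$, its loss (1) tends to $h(d)$. So $V_2<\Gamma_2$. ∎

### C.3 Proof of Theorem 2(3)

Since $F$ is nonconstant, nondecreasing and locally Lipschitz, there is a point $s$ with $F'(s)>0$. Let $\delta=n^{-3}$, and let $K\ge(n+2)/\delta$ be a multiple of $n-1$. For small $\eta>0$, define

$$C(z)=e^s\max\{z_1,\ e^{-2\eta}z_0,\ e^{(K-2)\eta}z_K\}.$$

Write $\ln\rho=s+\eta Z$. Uniformly over random variables with $|Z|\le2n$,

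$$\mathbb E[F(s+\eta Z)]=F(s)+\eta F'(s)\,\mathbb E[Z]+o(\eta). \tag{4}$$

**Geometric strategies.** For the gap $\eta\zeta$, with $\sigma$ uniform in $[0,1]$,

$$Z=\max\{-\zeta,\ -2,\ K(1-\zeta)-2\}+n\zeta\sigma.$$

If $\zeta\le1-\delta$, then $Z\ge n$. Otherwise, $Z\ge\min\{\zeta,2\}(n\sigma-1)$. In both cases $Z\ge Z'$ for a variable with $|Z'|\le2n$ and $\mathbb E[Z']\ge(1-\delta)(n-2)/2$.

**A better strategy.** Repeat the $n-1$ gaps $2\eta,0,\eta,\dots,\eta$. Then $y_k=e^sx_{k-1}$ and $\xi_k-\xi_{k-n}=g_k+(n-1)\eta$. At step $k$, the value $\eta Z$ ranges over $[-g_k,(n-1)\eta]$. By (1),

$$\mathbb E[Z]=\frac1{n(n-1)}\sum_{k=1}^{n-1}\frac{(n-1)^2-(g_k/\eta)^2}{2}=\frac{n-2}2-\frac1{n(n-1)}.$$

This is strictly smaller than $(1-\delta)(n-2)/2$. By (4), $V_n<\Gamma_n$ for small $\eta$. ∎

## D Supplementary Material for Section 5

*Proof of Corollary 9.* Apply Theorem 2(1) and Proposition 3, and evaluate $J$ at $r=1/b$. ∎

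*Proof of Corollary 10.* Let $(a_k)$ be the contract lengths. The $j$-th longest completed contract of a problem determines its answer with probability $p(1-p)^{j-1}$. Across all problems, each of these weights is used at most $m$ times. So after contract $k$, the expected lengths sum to at most $px_k$, where

$$x_k=\sum_{i\ge0}(1-p)^{\lfloor i/m\rfloor}a_{k-i}.$$

A round robin attains equality.

The sequence $(x_k)$ is a one-ray strategy. Comparing coefficients shows that the completion time $\sum_{i\ge0}a_{k-i}$ equals $x_k+p\sum_{j\ge1}x_{k-jm}$. This is a cost with $c(1/b)=1+p/(b^m-1)$. Corollary 9 with $\gamma=-1$ gives the lower bound.

For the upper bound, geometric lengths make $(x_k)$ geometric. Use a round robin with a random shift and a uniform random order of the problems. ∎

*Proof of Corollary 11.* Since $c(r)\ge\max\{1,Dr\}\ge(Dr)^\sigma$, we have $c(r)r^{-\sigma}\ge D^\sigma$. Theorem 2(1) gives the inequality. For $\max\{z_0,Dz_1\}$, the choice $r=1/D$ gives equality.

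For $R<D$, the risk-averse loss $(\rho-R)_+$ therefore has positive value, so no strategy keeps its ratio at most $R$. Geometric strategies have worst-case ratio $c(r)/r$. Hence the deterministic optimum is $D$.

For the asymptotic claims, choose $r_0$ with $c(r_0)\le(D+1)r_0$. Then $r_0\ge1/(D+1)$, and convexity gives $c(r)\le1+(D+1)r$ on $[0,r_0]$.

- For $r=1/((D+1)\ln D)$, the acceleration ratio is $c(r)\ln(1/r)/(1-r)=(1+o(1))\ln D$.
- For $r=\min\{r_0,(\ln D)/D\}$, we have $c(r)/r\le(1+o(1))D$. The expected ratio is at most $c(r)/(r\ln(1/r))\le(1+o(1))D/\ln D$. ∎

*Proof of Theorem 12.* Fix a deterministic schedule. Let $Y_i(T)$ be the time spent on problem $i$ until it completes a contract of length at least $T$. Let $Y(T)$ be the first time at which all problems have done so. Then $Y\ge\sum_iY_i$, and so

$$\frac T{Y(T)}\le\frac1{m^2}\sum_i\frac T{Y_i(T)}.$$

By Appendix B.2, inequality (3) applies to each problem, with the additive cost, $\psi(\rho)=-1/\rho$ and $\lambda=-1/R^*-\varepsilon$. Sum these bounds, and apply Lemma 4 to $Y$ and $\min_i\ell_i$. This gives

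$$\int_0^Le^{-t}\min_i\ell_i(e^t)\,dt\le\frac Lm\Big(\frac1{R^*}+\varepsilon\Big)+O_\varepsilon(1),$$

uniformly over schedules. Taking expectations and letting $L\to\infty$, then $\varepsilon\to0$, proves the lower bound $mR^*$.

For the upper bound, run each length of a randomly shifted geometric schedule with base $b^m$ on all $m$ problems in turn. The ratio is $m^2b^{2m}\ln b/(b^m-1)^2$, whose minimum over $b$ is $mR^*$.

The shifted geometric round robin with base $b$ has ratio $b^{m+1}\ln b/(b-1)^2$. This tends to infinity as $b\to1$ and, for $m\ge2$, as $b\to\infty$, so its minimum is attained. For every $b>1$, the first ratio divided by the second equals

$$\left(\frac{m\,b^{(m-1)/2}}{1+b+\dots+b^{m-1}}\right)^2.$$

For $m\ge2$ this is less than 1, by the strict inequality of arithmetic and geometric means. ∎
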